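# A Constant Increase of the Budgets Recovers the Optimum of the Generalized Team Orienteering Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the generalized team orienteering problem (GTOP), K vehicles with cost budgets travel from a common source to a common destination. Each node pays a nondecreasing concave function of the number of different vehicles that serve it. Known algorithms guarantee only a fraction of the optimal profit. We ask how much larger the budgets must be before a polynomial-time algorithm can collect all of it, and we show that a constant factor suffices. We assume that all vehicles have the same undirected metric travel costs and the same service costs, while their budgets may differ. Our deterministic algorithm collects at least the optimal profit using at most 245 times the budget of each vehicle. For equal budgets the factor is 17, or 16 if the source and destination coincide. The algorithms also enforce a minimum number of different vehicles at each node. This yields what we believe are the first constant-factor approximations for min-max routing with such requirements. By comparison, the greedy algorithm can need a factor above K/2, and building one tour per layer of visits can lose a factor Ω(log K).**

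***Index Terms*—Generalized team orienteering, resource augmentation, min-max vehicle routing, heterogeneous fleets, approximation algorithms.**

## I. INTRODUCTION

Xu *et al.* [1] introduced the GTOP to model fleets that gain from serving a place more than once. Their main example is a team of UAVs photographing a disaster area. A second UAV over a building adds information, though less than the first did. The visits must come from *different* vehicles, so a UAV that returns to a building earns nothing more.

They gave two algorithms for vehicles with a common budget $B$. The first chooses paths greedily and has ratio close to $1-e^{-1/2}\approx0.39$. The second builds one tour with the pooled budget $KB$ and cuts it into pieces. It applies only when repeated visits earn nothing. They also noted that their greedy analysis does not cover heterogeneous vehicles.

We study the complementary question. *How much larger must the batteries be for an efficient algorithm to match the best plan for the original batteries?*

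The question matters most when visits are compulsory. If a school must be inspected by three independent UAVs and a bridge by two, a constant fraction of the visits is not a solution. An algorithm that matches the optimum with $\beta$ times the budgets gives a $\beta$-approximation for the time needed to complete all inspections.

A constant $\beta$ is not automatic. In abstract coverage problems, matching the optimum takes logarithmically more sets [2]. In single-visit routing, tour splitting avoids this loss, because it does not matter which vehicle receives which piece. Repeated visits create two obstacles. First, the natural extension of tour splitting builds one tour for first visits, one for second visits, and so on, and this loses a logarithmic factor. Second, a large vehicle can no longer replace many small ones, since it counts only once at each node.

Our contributions are as follows. Throughout, travel costs form an undirected metric, and all vehicles share the travel costs, service costs, source and destination.

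1. For arbitrary budgets $B_1,\dots,B_K$, we collect at least the optimal profit with paths of cost at most $245B_k$ (Theorem 1).
2. For equal budgets, the factor drops to 17, and to 16 for closed tours (Theorem 2).
3. Suppose each node must be served by a prescribed number of different vehicles. We approximate the minimum makespan within $245+\epsilon$ for vehicles of different speeds, and within 12.5 for identical vehicles. For closed tours, we approximate the minimum total cost within 4 (Corollaries 1 and 2).
4. Neither the greedy algorithm nor layered tour splitting achieves a constant factor (Section VI).

The main new step is a rule that keeps the visitors of a node distinct. We rank the vehicles by capacity. Each node is served directly by an initial segment of the ranking. Its remaining visits are pooled with those of other nodes and are given only to vehicles that lie beyond all of their initial segments.

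Section II reviews related work, and Section III defines the problem. Sections IV and V treat different and equal budgets. Section VI examines the existing approaches, and Section VII concludes.

## II. RELATED WORK

At the original budgets, the greedy ratio of [1] rests on the $(2+\epsilon)$-approximation for orienteering by Chekuri *et al.* [3]. Jiang and Samaranayake [4] studied a budgeted multi-visit variant with heterogeneous vehicles. These works guarantee a fraction of the optimal profit. We do not improve those fractions. We remove the loss in profit by enlarging the budgets.

When one visit per node suffices, constant factors are known. Frederickson *et al.* [5] used tour splitting to approximate the makespan within $5/2-1/K$. Gørtz *et al.* [6] obtained a constant factor for vehicles of different speeds, and Li [7] recently improved the constant. Corollary 1 extends this constant-factor guarantee, with a larger constant, to arbitrary numbers of distinct visitors. Our grouping of nodes by distance from the depot follows [6].

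Bérczi *et al.* [8] approximated many-visits versions of the multiple TSP. There, the objective is the total cost, and one salesman may supply all visits to a node. We know of no earlier constant-factor result in which the visitors must be distinct and their required number varies between nodes.

We use Jain's rounding theorem for survivable network design [9] and the arborescence packing theorem of Bang-Jensen *et al.* [10], which Post and Swamy [11] applied to routing. The logarithmic loss of layer-by-layer constructions is familiar from network design [12]. Our combination of two trees in Lemma 3 follows the technique used for $k$-MST [13]. Discounting the largest vehicles is in the spirit of knapsack-cover inequalities [14].

## III. PRELIMINARIES

### A. System Model

We are given a complete undirected graph on $V\cup\{s,t\}$. The travel costs $c\ge0$ satisfy the triangle inequality. Node $v$ has service cost $h(v)\ge0$, with $h(s)=h(t)=0$. If source and destination coincide, we treat them as two nodes with $c(s,t)=0$.

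The cost $w(P)$ of a simple $s$–$t$ path $P$ is the sum of its travel and service costs. Vehicle $k$ has budget $B_k\ge c(s,t)$. A *plan* consists of one path $P_k$ for each of the $K$ vehicles, and $n_v$ denotes the number of these paths that contain $v$.

### B. Profit Function

Node $v$ has a nondecreasing concave profit function $u_v$ on $\{0,\dots,K\}$, given as a table, with $u_v(0)=0$. The profit of a plan is $\sum_v u_v(n_v)$.

We extend $u_v$ linearly between integers and as a constant beyond $K$. With $\{y\}=y-\lfloor y\rfloor$,

$$u_v(y)=u_v(\lfloor y\rfloor)+\{y\}\big(u_v(\lfloor y\rfloor+1)-u_v(\lfloor y\rfloor)\big).\tag{1}$$

### C. Problem Definition

Each node also has an integer *quota* $r_v\in\{0,\dots,K\}$. A plan is *feasible* if $w(P_k)\le B_k$ for all $k$ and $n_v\ge r_v$ for all $v$. The GTOP of [1] is the case of equal budgets and zero quotas.

An algorithm is *optimal with budget factor $\beta$* if it either reports correctly that no feasible plan exists, or returns a plan such that

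- $w(P_k)\le\beta B_k$ for all $k$;
- $n_v\ge r_v$ for all $v$; and
- its profit is at least that of every feasible plan.

The case $K=1$ contains the metric TSP. Hence no factor below $123/122$ is possible in polynomial time unless P = NP [15].

### D. Known Results

Let $d$ be a metric on $V\cup\{o\}$, with zero distances allowed. We call $o$ the *depot*, and a closed walk through $o$ a *tour*. For an edge vector $x\ge0$, let $d(x)=\sum_e d(e)x_e$. We say that $x$ *supports* $y$ on $U\subseteq V$ if

$$x(\delta(S))\ge2y_v\qquad\text{for all } S\subseteq V \text{ and } v\in S\cap U,$$

where $\delta(S)$ is the set of edges leaving $S$. This relation is preserved under addition and nonnegative scaling. A tour supports the value 1 on its nodes.

All constructions in the following facts take deterministic polynomial time.

*Fact 1 ([12], [16]):* If $x$ supports 1 on $U$, one can find a tour through $U$ of length at most $\frac32d(x)$.

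*Fact 2 ([9]):* Let $q_v$, $v\in V$, be nonnegative integers, and suppose $x(\delta(S))\ge q_v$ whenever $v\in S\subseteq V$. One can find a multigraph of length at most $2d(x)$ that contains $q_v$ edge-disjoint $o$–$v$ paths for every $v$.

*Fact 3 ([10], [11]):* Consider a digraph with integer arc capacities in which every node has equal incoming and outgoing capacity. Let $\lambda_v$ be the maximum flow value from $o$ to $v$, and let $N\ge0$ be an integer. One can find a multiset of $N$ arborescences rooted at $o$, not necessarily spanning, that together respect the capacities, such that each $v$ lies in at least $\min\{N,\lambda_v\}$ of them. Capacities, multiplicities and $N$ may be written in binary.

## IV. ALGORITHM FOR VEHICLES WITH DIFFERENT BUDGETS

The algorithm solves a linear program that assigns each node a fractional number $y_v$ of visits. It then rounds this solution separately at each distance from the depot, with no loss in total profit.

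### A. Algorithm

As in [1], give each edge $uv$ the weight $c(u,v)+(h(u)+h(v))/2$. Add an artificial edge of weight zero between $s$ and $t$, and let $d$ be the resulting shortest-path metric. In $d$, the nodes $s$ and $t$ form a single depot $o$.

Nodes at distance zero from $o$ are served by all vehicles and are ignored from now on. The others are divided into *levels*

$$V_\ell=\{v:\ 2^{\ell-1}<d(o,v)\le2^\ell\}.$$

Only nonempty levels are considered. We solve the following program:

$$\begin{aligned}
\max\ \ &\textstyle\sum_v u_v(y_v)\\
\text{s.t. }\ &y_v=\textstyle\sum_k y_v^k\ge r_v,\qquad 0\le y_v^k\le1,\\
&y_v^k=0\quad\text{if } v\in V_\ell \text{ and } 2^\ell>B_k,\\
&x^{k\ell}\ge0 \text{ supports } y^k \text{ on } V_\ell,\\
&\textstyle\sum_\ell d(x^{k\ell})\le4B_k .
\end{aligned}\tag{2}$$

The objective is concave and piecewise linear, and the support constraints can be separated by minimum cuts. Thus (2) is solvable in polynomial time. Given an optimal solution, define the *prize* of $v$ as

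$$\pi_v=u_v(\lfloor y_v\rfloor+1)-u_v(\lfloor y_v\rfloor).\tag{3}$$

Now fix a level $\ell$. Call vehicle $k$ *active* if $2^\ell\le B_k$ and $b_k:=d(x^{k\ell})>0$. For this level only, renumber the active vehicles so that $b_1\ge\dots\ge b_p$. Put

$$S_k=b_k+\dots+b_p,\qquad S_{p+1}=0.$$

A node $v\in V_\ell$ is *heavy for* vehicle $k$ if

$$y_v-(k-1)\ \ge\ \frac{S_k}{12b_k}.\tag{4}$$

Each vehicle directly serves all nodes that are heavy for it.

Let $k(v)$ be the first vehicle for which $v$ is not heavy, or $p+1$ if there is none. The *residual demand* of $v$ is $z_v=y_v-(k(v)-1)$. Nodes with positive residual demand are divided into groups

$$U_g=\{v\in V_\ell:\ z_v>0,\ \ 2^{g-1}<S_{k(v)}\le2^g\}.$$

To allot capacity to the groups, represent vehicle $k$ by the interval $(S_{k+1},S_k]$, which has length $b_k$. Its *share* $\sigma_{kg}$ in group $g$ is the length of

$$(S_{k+1},S_k]\cap(2^{g-2},2^{g-1}].\tag{5}$$

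Two procedures complete the algorithm. `Pack` (Lemma 3) turns fractional demands into a few long walks. `Split` (Lemma 4) distributes these walks so that no vehicle receives parts of two of them.

**Algorithm 1**

1. Solve (2). If it is infeasible, report that no feasible plan exists.
2. For each level $\ell$:
   - (a) Give each active vehicle a tour through its heavy nodes, using Fact 1.
   - (b) For each nonempty group $U_g$, apply `Pack` to the demands $z$ and prizes $\pi$. Apply `Split` to the resulting walks, with capacity $40\sigma_{kg}$ for each vehicle that has a positive share.
3. Concatenate the tours of each vehicle, and convert the result into an $s$–$t$ path by Lemma 1.

### B. Algorithm Analysis

We first show that (2) is a relaxation. We then give the two procedures and analyze the rounding of one level.

*Lemma 1:* An $s$–$t$ path $P$ yields a tour through the same nodes of length at most $w(P)$. Conversely, a tour of length $L$ yields an $s$–$t$ path of cost at most $L+c(s,t)$ that serves all its nodes.

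*Proof:* The modified edge weights satisfy the triangle inequality, and along any simple $s$–$t$ path $P$ they sum to $w(P)$ [1, Lemma 2]. This gives the first claim.

For the second, expand the tour into shortest paths and delete all copies of the artificial edge. Every remaining component contains $s$ or $t$. If the number of deleted copies is odd, then $s$ and $t$ are the only nodes of odd degree, so they lie in one component. If it is even, add the real edge $st$. In both cases there is an Euler trail from $s$ to $t$, which we shortcut to a simple path. □

*Lemma 2:* Every feasible plan yields a solution of (2) with $y_v=n_v$.

*Proof:* Let $W$ be the tour of vehicle $k$, and let $W_\ell$ be $W$ shortcut to $V_\ell\cup\{o\}$. Let $y^k$ be the indicator vector of its nodes, and let $x^{k\ell}$ be the edge vector of $W_\ell$. If $W$ visits $v\in V_\ell$, then $B_k\ge2d(o,v)>2^\ell$. It remains to prove that $\sum_\ell d(W_\ell)\le4d(W)$.

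Regard the edges of $W$ as segments, and extend $\phi(v)=d(o,v)$ linearly along them. Then $\phi$ changes at rate at most 1 along $W$. For every integer $j$, let $a_j$ be the length of the part of $W$ on which $2^{j-1}<\phi\le2^j$. We claim that

$$d(W_\ell)\le2a_{\ell-1}+a_\ell+a_{\ell+1}.\tag{6}$$

Take consecutive nodes $u,v$ of $W_\ell$. We show that the stretch of $W$ between them contributes at least $d(u,v)$ to the right side of (6). This is clear if $\phi$ stays in $(2^{\ell-2},2^{\ell+1}]$ on the stretch.

Otherwise, suppose $u\ne o$, and follow the stretch from $u$ until it first leaves this range.

- If it leaves downward, this part contributes at least $(\phi(u)-2^{\ell-1})+2\cdot2^{\ell-2}=\phi(u)$.
- If it leaves upward, it contributes at least $2^{\ell+1}-\phi(u)\ge\phi(u)$.

The same argument applies backward from $v$, and the two parts do not overlap. Since $\phi(o)=0$, the stretch contributes at least $\phi(u)+\phi(v)\ge d(u,v)$. This proves (6), and summing over $\ell$ proves the lemma. □

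In the next two lemmas, at most one edge among the walks may be marked *free*. The *counted length* of a walk omits that edge.

*Lemma 3 (`Pack`):* Suppose $x$ supports $z\ge0$ on a nonempty set $U$, and all nodes of $U$ are within distance $\Delta$ of $o$. Let $\pi\ge0$ be prizes on $U$, and let $q=\max_{v\in U}\lfloor z_v\rfloor$. In polynomial time one can find tours $C_1,\dots,C_q$ and a walk $C_0$, all on $U\cup\{o\}$, such that:

(i) Each $v\in U$ lies on at least $\lfloor z_v\rfloor$ of $C_1,\dots,C_q$. Their total length is at most $4d(x)$.

(ii) The nodes of $C_0$ have total prize at least $\Pi=\sum_{v\in U}\pi_v\{z_v\}$. The counted length of $C_0$ is at most $\frac83d(x)$, and its free edge, if any, has length at most $\Delta$.

*Proof:* (i) Apply Fact 2 to $x/2$, with requirement $\lfloor z_v\rfloor$ on $U$ and zero elsewhere. We obtain a multigraph $H$ with $d(H)\le d(x)$. Replace each edge by two opposite arcs of capacity 1, and apply Fact 3 with $N=q$. This gives $q$ trees of total length at most $2d(H)$, and each $v\in U$ lies in at least $\lfloor z_v\rfloor$ of them. Double each tree and shortcut it to $U\cup\{o\}$.

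(ii) Choose an integer $N\ge1$ such that $Nx/2$ is integral. Give both directions of each edge $e$ capacity $Nx_e/2$. Then $\lambda_v\ge Nz_v$ for $v\in U$. A uniformly random tree $T$ from Fact 3 therefore satisfies

$$\mathbb E[d(T)]\le d(x),\qquad \Pr[v\in T]\ge\min\{1,z_v\}\ge\{z_v\}.$$

Hence its expected prize is at least $\Pi$, where nodes outside $U$ have prize zero.

Among distributions on these trees with expected prize at least $\Pi$, minimize the expected length. A basic optimal solution uses at most two trees $T_1,T_2$, with probabilities $1-\mu$ and $\mu$. Name them so that $\pi(T_1)\le\pi(T_2)$. We form two candidates.

The first is the doubled tree $T_2$. Its prize is at least $\Pi$, and its length is $L_1=2d(T_2)$.

For the second, view the doubled $T_2$ as a circle. A uniformly random arc of length $2\mu d(T_2)$ contains each node with probability at least $\mu$. So some such arc has prize at least $\mu\,\pi(T_2\setminus T_1)$ outside $T_1$, and we find one by trying all starting nodes.

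Shortcut this arc to its nodes in $U$. The second candidate traverses the doubled $T_1$, takes a free edge from $o$ to the first node of the arc, and follows the arc. Its prize is at least

$$\pi(T_1)+\mu\big(\pi(T_2)-\pi(T_1)\big)\ge\Pi,$$

and its counted length is at most $L_2=2d(T_1)+2\mu d(T_2)$.

Finally,

$$\mu^2L_1+(1-\mu)L_2=2(1-\mu)d(T_1)+2\mu d(T_2)\le2d(x),$$

while $\mu^2+1-\mu\ge\frac34$. Thus $\min\{L_1,L_2\}\le\frac83d(x)$. Let $C_0$ be the corresponding candidate, shortcut to $U\cup\{o\}$. □

*Lemma 4 (`Split`):* Consider $q+1$ walks of total counted length $L$, whose nodes are within distance $\Delta$ of $o$. Suppose that some vehicles have capacities $a_k>0$ with

$$\sum_k a_k>L+q\max_k a_k.\tag{7}$$

Then the walks can be cut into pieces and distributed so that each vehicle gets at most one piece. Vehicle $k$ can serve its piece by a tour of length at most $a_k+2\Delta$, plus the length of the free edge if there is one. In particular, a node lying on $j$ walks is served by at least $j$ different vehicles.

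*Proof:* Process the walks in turn. For the current walk, repeatedly take an unused vehicle $k$ and give it the next stretch of counted length $a_k$, or all that remains. A stretch may end inside an edge.

Each walk uses vehicles whose total capacity is at most its counted length plus $\max_k a_k$. At most $q$ walks precede any given walk. So by (7), when a walk is started, the unused capacity exceeds its counted length, and the process succeeds.

Each vehicle goes from $o$ to the first node of its stretch, follows the stretch, and returns from its last node. □

*Lemma 5:* At level $\ell$, Step 2 gives each active vehicle $k$ tours of total length at most $58b_k+6\cdot2^\ell$. The resulting visit counts satisfy $n_v\ge\lfloor y_v\rfloor$ on $V_\ell$, and

$$\sum_{v\in V_\ell}u_v(n_v)\ge\sum_{v\in V_\ell}u_v(y_v).$$

*Proof:* A vector of length zero cannot support a positive value at a node at positive distance from $o$. So only active vehicles contribute to $y$ on $V_\ell$, and $y_v\le p$. Since each vehicle contributes at most 1,

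$$X^k:=\sum_{j=k}^p x^{j\ell}\ \text{ has length } S_k \text{ and supports } y_v-(k-1) \text{ on } V_\ell.\tag{8}$$

*Direct visits.* By (4) and (8), the vector $(12b_k/S_k)X^k$ supports 1 on the nodes that are heavy for $k$. Fact 1 gives a tour of length at most $18b_k$.

Each node $v$ is now served by the vehicles $1,\dots,k(v)-1$. If $z_v\le0$, then already $n_v\ge y_v$. Otherwise $k(v)\le p$, and because $v$ is not heavy for $k(v)$,

$$z_v\,b_{k(v)}<S_{k(v)}/12.\tag{9}$$

*Packing a group.* Fix a nonempty group $U_g$, and let $k_0$ be the smallest $k(v)$ in it. For every $v\in U_g$ we have $X^{k_0}\ge X^{k(v)}$. So $X^{k_0}$ supports $z$ on $U_g$, and its length is $S_{k_0}\le2^g$. Lemma 3 with $\Delta=2^\ell$ gives $q+1$ walks of total counted length at most $\frac{20}{3}2^g$, where $q\le\max_{v\in U_g}z_v$.

*The vehicles of the group.* Suppose $\sigma_{kg}>0$. By (5), $S_{k+1}<2^{g-1}<S_{k(v)}$ for every $v\in U_g$. Therefore

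$$k\ge k(v)\qquad\text{for every } v\in U_g.\tag{10}$$

In particular, $\sigma_{kg}\le b_k\le b_{k(v)}$. Applying (9) to the node of $U_g$ with the largest residual demand gives

$$q\max_k\sigma_{kg}<2^g/12.$$

Since $S_1>2^{g-1}$, the shares in group $g$ sum to $2^{g-2}$. Consequently,

$$40\Big(\sum_k\sigma_{kg}-q\max_k\sigma_{kg}\Big)>40\Big(\frac14-\frac1{12}\Big)2^g=\frac{20}{3}\,2^g.$$

This is condition (7), so Lemma 4 applies.

*Visit counts.* By (10), the vehicles that serve $v\in U_g$ through these walks are different from $1,\dots,k(v)-1$. Hence

$$n_v\ge k(v)-1+\lfloor z_v\rfloor=\lfloor y_v\rfloor,$$

and $n_v\ge\lfloor y_v\rfloor+1$ if $v$ lies on $C_0$. Since $\{z_v\}=\{y_v\}$, Lemma 3(ii) together with (1) and (3) gives

$$\sum_{v\in U_g}u_v(n_v)\ge\sum_{v\in U_g}\big(u_v(\lfloor y_v\rfloor)+\pi_v\{y_v\}\big)=\sum_{v\in U_g}u_v(y_v).$$

*Lengths.* If vehicle $k$ has a positive share in a nonempty group $U_g$, then $2^{g-2}<S_k\le2^g$ by (5) and (10). This holds for at most two values of $g$. Each such group adds at most $40\sigma_{kg}+3\cdot2^\ell$, and $\sum_g\sigma_{kg}\le b_k$. With the direct tour, the total is at most $58b_k+6\cdot2^\ell$. □

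*Theorem 1:* In the model of Section III, with arbitrary budgets, quotas and nondecreasing concave profits, Algorithm 1 runs in deterministic polynomial time and is optimal with budget factor 245.

*Proof:* By Lemma 2, program (2) is infeasible only if no feasible plan exists. Otherwise its value is at least the profit of every feasible plan. By Lemma 5, the returned plan attains this value, and $n_v\ge\lfloor y_v\rfloor\ge r_v$ for all $v$.

Return to the original numbering of the vehicles. Vehicle $k$ is active only at levels with $2^\ell\le B_k$, and these powers of two sum to at most $2B_k$. By Lemmas 1 and 5,

$$w(P_k)\le58\cdot4B_k+6\cdot2B_k+c(s,t)\le245B_k.$$

There are at most $|V|$ nonempty levels and at most $|V|$ nonempty groups. Each is processed in polynomial time. □

*Corollary 1:* Suppose vehicle $k$ has speed $\nu_k>0$ and needs time $w(P_k)/\nu_k$, and each node $v$ must be served by $r_v\le K$ different vehicles. For every fixed $\epsilon>0$, the minimum makespan can be approximated within $245+\epsilon$ in polynomial time.

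*Proof:* Run Algorithm 1 with budgets $B_k=\nu_kT$, where $T\ge c(s,t)/\min_k\nu_k$. It succeeds whenever $T$ is at least the optimal makespan, and any plan it returns has makespan at most $245T$. Try the smallest allowed $T$, and then a geometric sequence with ratio $1+\epsilon/245$. Any positive optimum has polynomial bit length, so polynomially many trials suffice. □

## V. IMPROVED ALGORITHM FOR EQUAL BUDGETS

We now consider the setting of [1], in which every budget equals $B$. No levels or groups are needed here.

### A. Algorithm

No feasible plan visits a node with $2d(o,v)>B$. If such a node has a positive quota, we report infeasibility. Otherwise we delete all such nodes. Then $\Delta:=\max_v d(o,v)\le B/2$. The case $B=0$ is trivial, so assume $B>0$.

We pool the budgets and solve

$$\max\Big\{\sum_v u_v(y_v):\ x\ge0 \text{ supports } y \text{ on } V,\ \ d(x)\le KB,\ \ r_v\le y_v\le K\Big\}.\tag{11}$$

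**Algorithm 2**

1. Solve (11), or report that it is infeasible.
2. Give every vehicle the same tour through all nodes with $y_v\ge K/3$.
3. If other nodes remain, apply `Pack` to them with demands $y$ and prizes (3). Apply `Split` with capacity $10B$ for every vehicle.
4. Convert the tours of each vehicle into an $s$–$t$ path.

### B. Algorithm Analysis

*Theorem 2:* For equal budgets, Algorithm 2 runs in deterministic polynomial time and is optimal with budget factor 17. The factor is 16 if $s$ and $t$ coincide.

*Proof:* The sum of the edge vectors of the tours of a feasible plan supports its visit counts. So (11) is a relaxation.

The vector $3x/K$ supports 1 on the nodes of Step 2. By Fact 1, their tour has length at most $4.5B$. Each of these nodes receives $K\ge y_v$ visits.

In Step 3, `Pack` returns $q+1$ walks with $q<K/3$ and total counted length at most $\frac{20}{3}KB$. Since $10B(K-q)>\frac{20}{3}KB$, Lemma 4 applies. Each remaining node receives at least $\lfloor y_v\rfloor\ge r_v$ visits, and at least $\lfloor y_v\rfloor+1$ if it lies on $C_0$. By Lemma 3(ii) and (1), the total profit is at least the value of (11).

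Each path costs at most

$$4.5B+10B+3\Delta+c(s,t)\le16B+c(s,t)\le17B.\qquad\square$$

When only quotas matter, the constants improve.

*Corollary 2:* Suppose $K$ identical vehicles must serve each node $v$ with $r_v\le K$ different vehicles. In polynomial time, the minimum makespan can be approximated within 12.5, and within 11.5 if $s$ and $t$ coincide. In the latter case, the minimum total cost can be approximated within 4.

*Proof:* Delete the nodes with zero quota, and let $x$ be a vector of minimum length that supports $r$. Then

$$B=\max\{d(x)/K,\ 2\Delta,\ c(s,t)\}$$

is a lower bound on the makespan. Run Steps 2–4 with $y=r$. Since $r$ is integral, $C_0$ may be taken to consist of the depot alone, so there is no free edge. The walks have total length at most $4KB<6B(K-q)$, and capacity $6B$ suffices. Each path costs at most $4.5B+6B+2\Delta+c(s,t)$.

For the total cost, $d(x)$ is a lower bound. Lemma 3(i), applied to all nodes, gives at most $K$ tours that meet the quotas and have total length at most $4d(x)$. □

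If the budget leaves room beyond the longest round trip, one can add vehicles instead of enlarging them.

*Corollary 3:* Suppose $s$ and $t$ coincide, all budgets equal $B>2\Delta$, and a feasible plan exists. In polynomial time one can find at most

$$K+2+\frac{20}{3}\cdot\frac{KB}{B-2\Delta}$$

closed tours, each of cost at most $B$, that meet the quotas and collect at least the optimal profit of $K$ vehicles.

*Proof:* Apply `Pack` to the solution of (11) on all nodes, and delete the free edge. At most $K+2$ walks remain, of total length at most $\frac{20}{3}KB$. A walk of length $L$ can be cut into at most $1+L/(B-2\Delta)$ pieces of length at most $B-2\Delta$. Give each piece its own vehicle. The quotas and the profit bound follow as in Theorem 2. □

## VI. COMPARISON WITH EXISTING APPROACHES

We report no simulations. Instead, two families of instances show that neither approach of [1] gives a constant budget factor.

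### A. The Greedy Algorithm

*Proposition 1:* For every $K\ge2$ there is an instance on which the greedy algorithm misses the original optimum for every budget factor $\beta\le K/2$. This holds even if each greedy path is chosen optimally.

*Proof:* Let all travel costs be 0, all service costs be 1, and $B=2$. One node $a$ has profit $u_a(n)=n$. Each of $K$ further nodes has profit $2\min\{n,1\}$. Each vehicle can serve $a$ and one other node, so the optimum is $3K$.

With budget $2\beta\le K$, the most profitable first path contains only nodes other than $a$. Node $a$ then receives at most $K-1$ visits, and the total profit is at most $3K-1$. □

### B. Tour Splitting by Layers

Suppose the desired visit counts $r_v$ are known. For each $j$, the layered method builds a tour through $\{v:r_v\ge j\}$, and it then splits these tours. Our example is the diamond graph, known from online Steiner trees [17].

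*Proposition 2:* For every $K=2^m$ with $m\ge1$, there is a feasible instance with $s=t$ and equal budgets $B$ in which the layer tours have total length at least $\frac14KB\log_2K$.

*Proof:* Start with an edge of length 1 between the depot and a node $a$ of quota $K$. In step $i=1,\dots,m$, replace every edge by two parallel paths, each consisting of two edges of half its length. This creates $2\cdot4^{i-1}$ nodes, which receive quota $K/2^i$. Use shortest-path costs, zero service costs, and $B=2$.

After step $i$, the graph is a union of $2^i$ edge-disjoint paths of length 1 from the depot to $a$. Each path splits into two in the next step. A node created in step $i$ thus lies on $2^{m-i}$ of the final $K$ paths. Sending one vehicle out and back along each path meets all quotas.

Later steps preserve distances, so the nodes created in step $i$ are at pairwise distance at least $2^{1-i}$. A tour through all of them has length at least $2^i$. Every layer $j$ with $K/2^{i+1}<j\le K/2^i$ contains these nodes, and there are at least $K/2^{i+1}$ such layers. Each $i$ therefore contributes at least $K/2$, for a total of at least $mK/2=\frac14KB\log_2K$. □

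## VII. CONCLUSION

For vehicles with common metric costs and common endpoints, a constant increase of the budgets lets a polynomial-time algorithm collect the full optimum of the GTOP. This holds for all nondecreasing concave profits, for different budgets, and with compulsory visits by distinct vehicles.

We have not optimized the constants, and a wide gap remains between them and the lower bound inherited from the TSP. Our proofs do not cover vehicles with separate depots, or vehicles whose service costs vary independently of their travel costs.
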